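# The Exact Rate of Momentum Methods for ℓ₁ Regularized Learning in Squared Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing nonnegative weights as squares turns ℓ₁ regularized learning into a smooth unconstrained problem, to which any gradient solver can be applied. That problem is not convex, and it has been unclear how much momentum or conjugate directions can accelerate its solution. We show that the optimal error after k gradients is k^{−3/2}, up to logarithmic factors. A proximal momentum method with linear memory attains this rate from any starting point without zero entries. Conversely, no method that moves by nonnegative combinations of past negative gradients does better, whatever its step lengths and momentum coefficients. This covers the heavy-ball, Nesterov and Fletcher–Reeves methods with arbitrary line searches and restarts. Since the original problem can be solved at rate k^{−2}, squaring costs these methods a factor of √k.

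**Keywords:** ℓ₁ regularized learning, squared variables, acceleration, lower bound

## 1 Introduction

The ℓ₁ penalty is a standard tool for learning with many irrelevant features, but its non-differentiability rules out ordinary smooth solvers. Cai, Sun, Cheng, Li and Goodison [2] avoided this difficulty by writing each weight as a difference of two squares. They showed that the resulting objective has no spurious local minimizers, and they minimized it with a Fletcher–Reeves scheme called DGM. They gave no convergence rate, and regarded the doubled number of variables as the sole cost of the transformation. The device is now widely studied as the Hadamard parametrization [9, 17].

Later analyses fall mainly into two groups. The first gives local rates [14] or dimension-free bounds on the gradient norm [17]. The second uses the fact that gradient flow in squared variables is an entropic mirror flow [1, 4]. This gives global rates of order 1/k, also for closely related discrete updates [11].

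Less is known about acceleration. The implicit bias of momentum is studied in [15], an accelerated continuous-time system for nonnegative least squares in [5], and methods built on the geometry induced by a parametrization in [18]. In the original variables, accelerated mirror descent has error O(log n/k²) in dimension n [13], which is optimal up to logarithms for smooth convex objectives [7]. That method uses coordinatewise nonlinear operations, whereas the purpose of squaring is to let a generic Euclidean solver do the work. To our knowledge, for such solvers on general smooth convex losses, neither a global rate better than 1/k nor an obstruction to 1/k² was known.

This paper supplies both, with the same exponent 3/2. Several ingredients are borrowed:

- accelerated inner solves for nonconvex proximal problems [3, 16];
- mixing with the initial point [8];
- the relative-entropy analysis of proximal steps [10];
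- chain-shaped hard problems [12], including chains of saddle points [6].

The new step in the upper bound is an invariant that ties the negative part of each partial derivative to the logarithm of its variable. The invariant can be maintained from objective values alone. The new step in the lower bound is to charge the growth of all variables in a chain to a single polynomial, which removes any need to restrict step lengths.

Section 2 states the results. Section 3 presents the algorithm and proves its rate. Section 4 proves the lower bound. Section 5 gives some extensions, and Section 6 concludes.

## 2 Momentum Based Methods for Solving ℓ₁ Regularized Problems

Given N samples with J features, consider

$$\min_{w\in\mathbb R^J}\ \frac1N\sum_{i=1}^N \phi(y_i,w^Tx^{(i)})+\lambda\|w\|_1, \tag{2.1}$$

where each φ(y,·) is convex with a β-Lipschitz derivative. The intercept is discussed in Section 5. As in [2], substitute w = w⁺ − w⁻ with w⁺, w⁻ ≥ 0, and replace ‖w‖₁ by the sum of all entries of w⁺ and w⁻. This gives a smooth convex function f of n = 2J nonnegative variables. Squaring removes the constraints:

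$$\min_{v\in\mathbb R^n} F(v)=f(v^2). \tag{2.2}$$

Squares and inequalities of vectors are entrywise, ⊙ is the entrywise product, and ‖·‖ is the Euclidean norm. We write F\* = min F and g(v) = ∇f(v²), so that ∇F(v) = 2g(v)⊙v.

Let 𝓕(L,R) be the class of convex functions f: ℝⁿ → ℝ such that

1. ‖∇f(w) − ∇f(w′)‖∞ ≤ L‖w − w′‖₁ for all w, w′;
2. f has a minimizer w\* over the nonnegative orthant with ‖w\*‖₁ ≤ R and ‖∇f(w\*)‖∞ ≤ LR.

For (2.1), the first condition holds whenever $L\ge\beta\max_j\frac1N\sum_i (x_j^{(i)})^2$. The entries of ∇f(w\*) lie in [0, 2λ], so the gradient bound holds once LR ≥ 2λ.

Convexity of f survives the transformation in the following form.

**LEMMA 2.1.** *If f ∈ 𝓕(L,R), then for all x, y ∈ ℝⁿ,*

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\langle g(y),(x-y)^2\rangle+\frac{\|g(x)-g(y)\|_\infty^2}{2L}. \tag{2.3}$$

*Proof.* The convex function f − ⟨g(y),·⟩ is minimized over ℝⁿ at y². One coordinate step from x² decreases it by at least ‖g(x) − g(y)‖²∞/(2L). Now use x² − y² = 2y⊙(x − y) + (x − y)². ∎

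Our two main results concern momentum-type sequences, which are defined below.

**THEOREM 2.1.** *Let f ∈ 𝓕(L,R) and 0 < ε ≤ 1. Suppose that ‖v⁽⁰⁾‖² ≤ R and $|v_j^{(0)}|\ge\alpha\sqrt R>0$ for all j. Put Λ = 50 + log(1/(αε)). Algorithm 1 finds a point v with F(v) − F\* ≤ εLR² within*

$$C\,\Lambda^{8/3}\,\varepsilon^{-2/3}$$

*evaluations of F and ∇F, where C is an absolute constant. The points at which it has evaluated ∇F by then, followed by v, form a momentum-type sequence. The error at each of them is at most 22(F(v⁽⁰⁾) − F\*).*

**THEOREM 2.2.** *Let L, R > 0, let k be a positive integer, and let e^{−k} ≤ α ≤ 1/(15000k). Call v⁽⁰⁾ admissible if $\alpha^2\sqrt R\le|v_j^{(0)}|\le\alpha\sqrt R$ for all j.*

*(a) For every n ≥ 62k there is an f ∈ 𝓕(L,R) such that every momentum-type sequence with an admissible start satisfies*

$$F(v^{(k)})-F^*\ \ge\ 10^{-6}\,LR^2\left(\frac{\log(1/\alpha)}{k}\right)^{3/2}. \tag{2.4}$$

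*(b) There is a problem (2.1) with J = 62k features and f ∈ 𝓕(L,R) for which (2.4) holds for every momentum-type sequence that has an admissible start and satisfies F(v⁽ⁱ⁾) − F\* ≤ 25(F(v⁽⁰⁾) − F\*) for all i < k.*

**DEFINITION 2.1. (MOMENTUM-TYPE SEQUENCE)** *A sequence v⁽⁰⁾, v⁽¹⁾, … is of momentum type if each v⁽ⁱ⁾ − v⁽⁰⁾ is a nonnegative linear combination of −∇F(v⁽⁰⁾), …, −∇F(v⁽ⁱ⁻¹⁾).*

The coefficients may be arbitrarily large, random, or chosen with full knowledge of f. The definition includes gradient descent with any positive steps. It also includes the heavy-ball, Nesterov and nonlinear conjugate gradient methods with nonnegative coefficients and any restart rule. In particular, part (b) applies to the descent iteration of DGM. Its feature elimination step is treated in Section 5.

For the uniform start α = n^{−1/2}, with (15000k)² ≤ n ≤ e^{2k}, the theorems place the best worst-case error of momentum-type methods between

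$$c\,LR^2\,\frac{\log^{3/2}n}{k^{3/2}}\qquad\text{and}\qquad C\,LR^2\,\frac{\log^{4}n}{k^{3/2}}.$$

Replacing f(w) by f(Rw)/(LR²) and v by v/√R preserves Definition 2.1. We therefore take L = R = 1 in Sections 3 and 4.

## 3 Implementation Details

The algorithm approximately minimizes a sequence of functions

$$P(x)=F(x)+\mu\|x-c\|^2 .$$

The center c is the current point, moved slightly toward the initial one. The weight μ decays geometrically, and it is raised in proportion to the square root of the latest decrease in F.

**Algorithm 1: Proximal Momentum Method**

```
Input : F, v(0), α, ε
Output: the point u_s with the smallest value of F

 1  Λ = 50 + log(1/(αε)),  δ = exp(−2Λ),  κ = 1/(64Λ)
 2  u_0 = v(0),  μ_0 = 600,  s = 0
 3  repeat
 4      μ = μ_s,  c = (1−δ)u_s + δu_0,  M = 55Λ + 2μ,  θ = sqrt(μ/M)
 5      x = z = u_s
 6      for ⌈16Λ/θ⌉ steps do
 7          y = (x + θz)/(1+θ)
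 8          x = (1 − 2μ/M)y + (2μ/M)c − ∇F(y)/M
 9          z = (1−θ)z + θc − θ∇F(y)/(2μ)
10      end
11      u_{s+1} = x,  d_s = sqrt(F(u_s) − F(u_{s+1}) + 2δ)
12      μ_{s+1} = μ_s/(1+κ) + 200 d_s,  s = s + 1
13  until μ_s < ε/(5Λ), or s = ⌊exp(Λ)⌋, or the evaluation budget is spent
```

Every point is a convex combination of earlier points minus a nonnegative multiple of a computed gradient. Hence the sequence is of momentum type. Both F and the algorithm respect sign changes of coordinates, so we assume u₀ > 0.

### 3.1 The Momentum Loop

By (2.3), for all x and y,

$$P(x)\ge P(y)+\langle\nabla P(y),x-y\rangle+\langle g(y)+\mu\mathbf 1,(x-y)^2\rangle+\tfrac12\|g(x)-g(y)\|_\infty^2. \tag{3.1}$$

On the ball B = {x : ‖x‖² ≤ 9Λ} we have ‖g‖∞ ≤ 2 + 9Λ and ‖g(x) − g(y)‖∞ ≤ 6√Λ‖x − y‖. Thus ∇F has Lipschitz constant at most 4 + 54Λ on B, and ∇P has Lipschitz constant at most M there.

**LEMMA 3.1.** *Let D = ‖∇P(u)‖²/μ, and suppose that*

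$$\|u\|^2\le4\Lambda,\qquad g(u)\ge-\mu/8,\qquad D\le\min\{\mu,\ \mu^2/1600\}.$$

*Started from x = z = u, lines 6–10 return a point x with*

$$g(x)\ge-\mu/4,\qquad \|\nabla P(x)\|\le2Me^{-4\Lambda}.$$

*Each query point y satisfies F(y) − F\* ≤ 11(P(u) − F\*).*

*Proof.* Apply (3.1) at y = u, and use ‖∇P(u)‖‖x − u‖ ≤ D + μ‖x − u‖²/4. This gives

$$\tfrac\mu2\|x-u\|^2+\tfrac12\|g(x)-g(u)\|_\infty^2\le P(x)-P(u)+D. \tag{3.2}$$

So P has a global minimizer p. Put P̄ = P − P(p). Taking x = p shows that P̄(u) ≤ D and ‖p − u‖² ≤ 2.

Call y *good* if P̄(y) ≤ 11P̄(u). By (3.2), a good point satisfies ‖g(y) − g(u)‖∞ ≤ √(22D) ≤ μ/8, and hence g(y) ≥ −μ/4. Therefore

$$P(x)\ge P(y)+\langle\nabla P(y),x-y\rangle+\tfrac34\mu\|x-y\|^2\quad\text{for good }y\text{ and all }x. \tag{3.3}$$

Since p is good, P̄(x) ≥ ¾μ‖x − p‖² for all x. Combining this with (3.3) at x = p yields

$$\langle\nabla P(y),y-p\rangle\ge\tfrac12\bar P(y)+\mu\|y-p\|^2\quad\text{for good }y. \tag{3.4}$$

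Let E = P̄(x) + μ‖z − p‖². Initially E ≤ (7/3)P̄(u). We show that, whenever this bound holds, the next query is good and the step multiplies E by at most 1 − θ/2. The step can be written as

$$x^+=y-\frac{\nabla P(y)}M,\qquad z^+=(1-\theta)z+\theta y-\frac{\theta}{2\mu}\nabla P(y).$$

The points x, z and y are within distance √(28/9) of p, and so lie in B. Hence ‖x⁺ − y‖ ≤ ‖y − p‖. It follows that x⁺ and 2x − y are within distance 7 ≤ √Λ of u, and also lie in B.

By Cauchy–Schwarz, M‖y − x‖² ≤ μ‖z − x‖² ≤ (7/3)E. Smoothness on B gives

$$\bar P(y)\le\bar P(y)+\bar P(2x-y)\le2\bar P(x)+M\|y-x\|^2\le\tfrac{13}3E\le11\bar P(u).$$

Thus y is good. Using θ(z − y) = y − x and θ² = μ/M, and then (3.3) and (3.4), we obtain

$$\begin{aligned}
\mu\|z^+-p\|^2&\le(1-\theta)\mu\|z-p\|^2+\theta\mu\|y-p\|^2+\frac{\|\nabla P(y)\|^2}{4M}\\
&\qquad-(1-\theta)\langle\nabla P(y),y-x\rangle-\theta\langle\nabla P(y),y-p\rangle\\
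&\le(1-\theta)E-\Big(1-\frac\theta2\Big)\Big(\bar P(y)-\frac{\|\nabla P(y)\|^2}{2M}\Big).
\end{aligned}$$

The last bracket is at least P̄(x⁺). Hence (1 − θ/2)E⁺ ≤ (1 − θ)E, which implies E⁺ ≤ (1 − θ/2)E.

After ⌈16Λ/θ⌉ steps, x is good and ‖x − p‖ ≤ 2e^{−4Λ}. This proves the first two claims. The last follows from F ≤ P and P(p) ≥ F\*, since every query is good. ∎

### 3.2 The Choice of μ

We now show that line 12 maintains the hypotheses of Lemma 3.1. Write Δₛ = F(uₛ) − F\*, and let Pₛ be the function P of stage s. For v > 0 define

$$\Phi(v)=\sum_j\Big(v_j^2-w_j^*-w_j^*\log\frac{v_j^2}{w_j^*}\Big),\qquad a_j(v)=7\Lambda+\log\max\{v_j,e^{-3\Lambda}\},$$

where a summand with w\*ⱼ = 0 equals vⱼ². The function Φ is convex and nonnegative. Its jth summand is at least vⱼ²/2 − w\*ⱼ log 2. Consequently,

$$\Phi(v)\le2\Lambda-1\quad\Longrightarrow\quad\|v\|^2\le4\Lambda\ \text{ and }\ \tfrac1{16}\le\kappa a_j(v)\le\tfrac18. \tag{3.5}$$

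Put μ̄ = 600(1 + κ)/κ. Since Λ ≥ 50 and δ = e^{−2Λ},

$$9\Lambda\bar\mu\delta\le1,\qquad2\kappa\bar\mu\delta\le\tfrac12\sqrt\delta,\qquad e^\Lambda\delta\le\varepsilon. \tag{3.6}$$

**LEMMA 3.2.** *Every iterate uₛ produced by Algorithm 1 satisfies:*

1. *uₛ > 0 and Φ(uₛ) ≤ 2Λ − 1;*
2. *Δₛ ≤ Δ₀ + sδ ≤ 5 and μₛ ≤ μ̄;*
3. *−gⱼ(uₛ) ≤ κμₛaⱼ(uₛ) for every j;*
4. *‖∇Pₛ(uₛ)‖²/μₛ ≤ min{μₛ, μₛ²/1600}.*

*Moreover, the square roots in line 11 are real, and*

$$\sum_{r=0}^{s}\frac{\Delta_r}{\mu_r}\le5\Lambda. \tag{3.7}$$

*Proof.* Any vector b with ‖b − u₀‖ ≤ α/2 has entries at least α/2 and norm at most 3/2. Hence

$$\Phi(b)\le\tfrac94+\log(4/\alpha^2)\le2\Lambda-1. \tag{3.8}$$

Also Δ₀ ≤ 4, ‖g(u₀)‖∞ ≤ 3 and ‖∇P₀(u₀)‖ ≤ 6. These facts prove the four properties for s = 0.

Suppose they hold for s, and stage s is executed. Abbreviate u = uₛ, u⁺ = uₛ₊₁, μ = μₛ and d = dₛ. By (3.5), Lemma 3.1 applies. As μ ≥ ε/(5Λ), it gives ‖∇Pₛ(u⁺)‖ ≤ 2Me^{−4Λ} ≤ μδα. Expanding this gradient, we find

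$$u^+\odot\Big(1+\frac{g(u^+)}\mu\Big)=\tilde c:=(1-\delta)u+\delta b,\qquad\|b-u_0\|\le\frac\alpha2. \tag{3.9}$$

*Property 1.* Since c̃ > 0 and g(u⁺) ≥ −μ/4, we have u⁺ > 0. By (3.9), the inequality log(1 + t) ≤ t, and convexity of f,

$$\Phi(\tilde c)-\Phi(u^+)\ge\frac2\mu\langle g(u^+),(u^+)^2-w^*\rangle\ge\frac{2\Delta_{s+1}}\mu .$$

Convexity of Φ and (3.8) now give

$$\Phi(u^+)+\frac{2\Delta_{s+1}}{\mu}\le(1-\delta)\Phi(u)+\delta(2\Lambda-1), \tag{3.10}$$

which proves property 1.

*Property 2.* Apply (2.3) with x = u and y = u⁺. By (3.9), ∇F(u⁺) = 2μ(c̃ − u⁺), so

$$\langle\nabla F(u^+),u-u^+\rangle=\mu\|\tilde c-u^+\|^2+\mu\|u-u^+\|^2-\mu\|\tilde c-u\|^2 .$$

The middle term absorbs ⟨g(u⁺),(u − u⁺)²⟩, and μ‖c̃ − u‖² ≤ 9Λμ̄δ² ≤ δ. Therefore

$$d^2=F(u)-F(u^+)+2\delta\ \ge\ \delta+\frac{\|\nabla F(u^+)\|^2}{4\mu}+\frac12\|g(u^+)-g(u)\|_\infty^2. \tag{3.11}$$

Thus d is real and Δₛ₊₁ ≤ Δₛ + δ. Also d² ≤ 5 + 2δ, so d ≤ 3 and μₛ₊₁ ≤ μ̄/(1 + κ) + 600 = μ̄.

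*Property 3.* Fix j. We may assume that γ = −gⱼ(u⁺) is positive. By (3.9),

$$u_j^+=\frac{\tilde c_j}{1-\gamma/\mu}\ge e^{\gamma/\mu-2\delta}\max\{u_j,e^{-3\Lambda}\}.$$

Hence aⱼ(u) ≤ aⱼ(u⁺) + 2δ − γ/μ. Using the induction hypothesis, (3.11) and (3.6),

$$\gamma\le\kappa\mu a_j(u)+\sqrt2\,d\le\kappa\mu a_j(u^+)-\kappa\gamma+2d .$$

Since κaⱼ(u⁺) ≥ 1/16, it follows that

$$\gamma\le\kappa a_j(u^+)\,\frac{\mu+32d}{1+\kappa}\le\kappa a_j(u^+)\,\mu_{s+1}.$$

*Property 4.* We have ∇Pₛ₊₁(u⁺) = ∇F(u⁺) + 2μₛ₊₁δ(u⁺ − u₀). By (3.11) and (3.6),

$$\frac{\|\nabla P_{s+1}(u^+)\|}{\sqrt{\mu_{s+1}}}\le2\sqrt{1+\kappa}\;d+2\sqrt\delta\le5d .$$

This suffices, because μₛ₊₁ ≥ 200d and d ≤ 3.

Finally, summing (3.10) gives $\sum_{r=1}^s\Delta_r/\mu_{r-1}\le\Lambda(1+s\delta)\le2\Lambda$. Since μᵣ₋₁ ≤ 2μᵣ and Δ₀/μ₀ ≤ 1, we obtain (3.7). ∎

### 3.3 Computational Complexity

*Proof of Theorem 2.1.* Let S be the first index with Δ_S ≤ ε, or ⌊e^Λ⌋ if that comes earlier. By (3.7), the test on μₛ cannot stop the algorithm before S. We first bound S. Define

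$$\rho=\frac\kappa{1+\kappa}\ge\frac1{65\Lambda},\qquad A=\frac{200^2}\rho,\qquad\Gamma_s=\Delta_s+3\varepsilon-2\delta s,\qquad\Psi_s=\mu_s^2+A\Gamma_s .$$

Then Γₛ − Γₛ₊₁ = dₛ². Line 12 and convexity of the square give μₛ₊₁² ≤ (1 − ρ)μₛ² + Adₛ². Consequently,

$$\Psi_s-\Psi_{s+1}\ge\rho\mu_s^2,\qquad A\varepsilon\le\Psi_S\le\Psi_0\le8A. \tag{3.12}$$

An index s < S with μₛ² ≥ AΓₛ has Ψₛ₊₁ ≤ (1 − ρ/2)Ψₛ. There are thus at most 130Λ log(8/ε) such indices.

Let I be the set of remaining indices s < S. For these, Ψₛ ≤ 2AΓₛ ≤ 8AΔₛ. From (3.7) and (3.12),

$$\sum_{s\in I}\frac{\Psi_s}{\mu_s}\le40A\Lambda,\qquad\sum_{s\in I}\frac{\mu_s^2}{\Psi_s^2}\le\frac1\rho\sum_{s<S}\Big(\frac1{\Psi_{s+1}}-\frac1{\Psi_s}\Big)\le\frac1{\rho A\varepsilon}.$$

Hölder's inequality yields |I|³ ≤ (40AΛ)²/(ρAε). Adding the two counts,

$$S\le7000\,\Lambda^{4/3}\varepsilon^{-1/3}.$$

This is less than ⌊e^Λ⌋, because 1/ε ≤ e^{Λ−50}. Hence Δ_S ≤ ε.

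Stage s uses O(Λ + Λ^{3/2}μₛ^{−1/2}) evaluations. By Cauchy–Schwarz and (3.7),

$$\sum_{s<S}\mu_s^{-1/2}\le\sqrt{5\Lambda S/\varepsilon}.$$

The total is therefore O(ΛS + Λ²√(S/ε)) = O(Λ^{8/3}ε^{−2/3}).

Lastly, for s < S we have Pₛ(uₛ) − F\* ≤ Δₛ + δ ≤ Δ₀ + ε ≤ 2Δ₀. Lemma 3.1 then bounds the error at every query by 22Δ₀. ∎

For (2.1), each evaluation costs O(NJ) operations and the working memory is O(N + J), as for DGM.

## 4 A Worst-Case Problem

The hard problem has two independent parts. The first is a chain of variables that must become large one after another, each under a weak force. The second is linear and penalizes long steps.

### 4.1 Problem Setup

Put

$$\Lambda_0=\log(1/\alpha),\qquad m=\lfloor30\sqrt{k/\Lambda_0}\rfloor,\qquad\tau=\frac1{2m^2}.$$

Then 30 ≤ m ≤ 30√k, α ≤ 1/(16m²), and 2m + k + 1 ≤ 62k. Let H be the Huberized hinge defined by H(0) = 0 and H′(t) = min{max{t,0}, τ}. Let

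$$\sigma_l=\frac{1+\tau}2-\frac{1-\tau}2\cos\frac{l\pi}k\in[\tau,1],\qquad l=0,\dots,k.$$

With the constant w₀ = 2mτ, define

$$f(w)=\frac12\sum_{t=1}^{2m}H(w_{t-1}-w_t-\tau)+\sum_{l=0}^k\sigma_l\,w_{2m+1+l}. \tag{4.1}$$

Any further coordinates are unused.

Since H′ is 1-Lipschitz, f satisfies the smoothness condition with L = 1. Its minimum over the orthant is 0. This is attained at wₜ = (2m − t)τ for 1 ≤ t ≤ 2m, with all other entries zero. That point has ℓ₁ norm at most 1 and gradient entries in [0,1]. Thus f ∈ 𝓕(1,1).

We use three properties of the chain.

- **(C1)** |∂ₜf| ≤ τ/2 for 1 ≤ t ≤ 2m.
- **(C2)** Suppose all chain entries are at least −τ/2. If 2 ≤ t ≤ 2m and ∂ₜf(w) ≠ 0, then wₜ₋₁ > τ/2 or wₜ > τ/2.
- **(C3)** If wₘ ≤ τ/2, the chain part of (4.1) is at least 1/(32m³).

The first two follow from the formula for H′. For the third, the first m arguments of H have mean at least τ(1 − 1/(2m)). Jensen's inequality then bounds the chain part below by mτ²/8.

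### 4.2 Proof of the Lower Bound

*Proof of Theorem 2.2(a).* Write the sequence as

$$v^{(i)}=v^{(0)}-\sum_{j<i}h_{ij}\,g(v^{(j)})\odot v^{(j)},\qquad h_{ij}\ge0.$$

With these coefficients held fixed, define polynomials Qᵢ of degree at most i by

$$Q_i(\sigma)=1-\sigma\sum_{j<i}h_{ij}Q_j(\sigma).$$

At step i, the coordinate with slope σₗ equals its initial value times Qᵢ(σₗ). The numbers pᵢ = Qᵢ(−τ) satisfy

$$p_i=1+\tau\sum_{j<i}h_{ij}p_j\ge1.$$

For the chain, put $r_{i,t}=|v_t^{(i)}/v_t^{(0)}-1|$ and G = α^{−1/2}. Since α ≤ 1/(16m²),

$$(v_t^{(i)})^2>\tau/2\quad\Longrightarrow\quad r_{i,t}\ge\frac1{2m\alpha}-1\ge G. \tag{4.2}$$

We claim that

$$G^{t-1}r_{i,t}\le p_i\qquad(0\le i\le k,\ 1\le t\le2m). \tag{4.3}$$

This is clear for i = 0. Assume it for all j < i, and fix t. Call j *active* if gₜ(v⁽ʲ⁾) ≠ 0.

Every active j has pⱼ ≥ G^{t−1}. For t = 1 this is trivial. For t ≥ 2, (C2) and (4.2) give an index t′ ∈ {t − 1, t} with r_{j,t′} ≥ G, and the induction hypothesis gives pⱼ ≥ G^{t′}. Hence, by (C1),

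$$G^{t-1}r_{i,t}\le\frac\tau2\sum_{j<i\ \text{active}}h_{ij}\,G^{t-1}(1+r_{j,t})\le\tau\sum_{j<i}h_{ij}p_j\le p_i.$$

This proves (4.3).

Suppose now that F(v⁽ᵏ⁾) < 1/(32m³). Then (C3), (4.2) and (4.3) give

$$Q_k(-\tau)\ge G^m=\alpha^{-m/2}. \tag{4.4}$$

The linear part of f gives σₗα⁴Q_k(σₗ)² ≤ F(v⁽ᵏ⁾) ≤ τ ≤ σₗ. So |Q_k(σₗ)| ≤ α^{−2} for every l.

The map σ ↦ (1 + τ − 2σ)/(1 − τ) sends the σₗ to the extremal points of the Chebyshev polynomial T_k. To the right of 1, the Lagrange basis polynomials for these points alternate in sign, just as the values of T_k at the points do. Interpolation therefore yields

$$Q_k(-\tau)\le\alpha^{-2}\,T_k\Big(1+\frac{4\tau}{1-\tau}\Big)\le\alpha^{-2}e^{3k/m}, \tag{4.5}$$

where we used T_k(1 + x) ≤ exp(k√(2x)).

Together, (4.4) and (4.5) imply m(m − 4)Λ₀ ≤ 6k, and so m²Λ₀ ≤ 12k. This contradicts m ≥ 29√(k/Λ₀). Thus F(v⁽ᵏ⁾) ≥ 1/(32m³) ≥ 10^{−6}(Λ₀/k)^{3/2}. ∎

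*Proof of Theorem 2.2(b).* Take J = 62k, λ = 1/2, and the empirical loss f(w) − ½Σⱼwⱼ, with f from (4.1). This has the form required in (2.1): there are 2m samples with shifted Huberized hinge losses and one sample with a linear loss. The doubled objective is

$$f(w^+-w^-)+\sum_jw_j^- .$$

On the orthant it is a sum of three nonnegative parts:

- the chain evaluated at w = w⁺ − w⁻;
- the sum of w⁻ₜ over the chain and the unused coordinates;
- a term σₗw⁺ⱼ + (1 − σₗ)w⁻ⱼ for each j = 2m + 1 + l.

Its minimum is 0, and it belongs to 𝓕(1,1).

At an admissible start only the first hinge is nonzero, so

$$F(v^{(0)})\le m\tau^2+J\alpha^2\le\frac\tau{60}+\frac\tau{2000}\le\frac\tau{50}.$$

The hypothesis then gives F(v⁽ⁱ⁾) ≤ τ/2 for i < k. At these iterates every chain entry satisfies −τ/2 ≤ wₜ ≤ w⁺ₜ, so (C2) remains available. The gradient with respect to w⁺ is ∇f(w). The proof of part (a) now applies unchanged to the variables whose squares form w⁺. ∎

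## 5 Extensions

**Products of variables.** The form w = a⊙b with penalty (λ/2)(‖a‖² + ‖b‖²) is used in [9, 17]. It is a two-layer diagonal network with weight decay. The substitution v = ((a + b)/2, (a − b)/2) turns it into (2.2) and is a multiple of an orthogonal map. Both theorems therefore transfer, with the starting conditions imposed on v.

**The intercept.** For Theorem 2.1, treat the intercept as an unpenalized constant feature and square it like the others. For Theorem 2.2(b), an unsquared intercept started at zero, as in [2], can also be included. Pair each sample having features x and loss φ(t) with one having features −x and loss φ(−t). The objective is then even and convex in the intercept, so the intercept stays at its optimal value of zero.

**Feature elimination.** DGM permanently deletes variables whose size falls below 10^{−5}‖v‖∞. This operation lies outside Definition 2.1, and it can prevent convergence altogether. Run it on (4.1) from an admissible start with α < 10^{−5}/(2m). The chain variables v₂, …, v₂ₘ have zero gradient until v₁² first exceeds τ/2, and at that moment they are all deleted. By (C3), the error never falls below 1/(32m³).

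## 6 Conclusions

Squared variables admit global acceleration, but only up to a point. For momentum-type methods the optimal rate is k^{−3/2} up to logarithms, strictly between the 1/k of gradient flow and the 1/k² available in the original variables.

The upper bound is proved for Algorithm 1, whose constants are far from optimized. We do not claim it for DGM or for Nesterov's unmodified method. The lower bound uses the signs of the coefficients, since a difference of two gradients can cancel the linear part of (4.1). Whether methods that use such differences, such as limited-memory BFGS, can beat the exponent 3/2 remains open.
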